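# What a Label Is Worth: Sharp Noise Thresholds for Multi-Node Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The labeling trick marks the target nodes before a graph neural network (GNN) is applied. Its existing theory explains the gain through exact graph symmetries, so it predicts no gain on a typical graph, which has none. We show that labels do help on such graphs, and we determine by how much. Consider a random graph with edge probability $n^{-\gamma}$ and a noisy copy with correlation $\rho$. We ask for representations that identify every node set of a given size across the two copies. For low-degree polynomial GNNs with $k$ labeled nodes per pass, and almost every $\gamma$, this is possible when $\rho^2>\alpha_k(\gamma)$ and impossible when $\rho^2<\alpha_k(\gamma)$. The constant $\alpha_k(\gamma)$ is defined by counting trees of bounded density whose leaves may be attached to the labels. Without labels it is Otter's constant, about $0.338$. Every additional label strictly lowers it, so node-wise, partially labeled and fully labeled link representations form a strict hierarchy. The threshold has order $k^{-(1-\gamma)}$, and it jumps at every rational $\gamma$ between $1/(k+1)$ and $1$.

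## 1 Introduction

Many tasks on graphs concern several nodes at once, with link prediction as the main example. GNNs handle links in three ways. **GAE** [2] embeds the nodes once and combines the embeddings of the two ends. **Partial labeling**, as in ID-GNN [4] and NBFNet [5], marks one end before message passing. **Full labeling**, as in SEAL [3], marks both ends. Each step is more expensive than the last, so it matters what each step gains.

Zhang, Li, Xia, Wang and Jin [1] answered this in terms of symmetry. GAE confuses two links whenever their ends are symmetric as individual nodes. With the *labeling trick*, a sufficiently expressive GNN confuses only isomorphic links. The same paper observes that exact isomorphism is rare, and that nearly identical structures should also be recognized. It leaves open the power of partial labeling and the behavior of labels on dense graphs.

The rarity of isomorphism limits this explanation. On a random graph, plain message passing already separates all nodes, so all three methods are equally expressive. **Does the labeling trick gain anything on a graph without symmetry?**

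A simple example suggests where to look. Let the edge probability be $n^{-\gamma}$, and resample each node pair with probability $1-\rho$. If $\gamma<1/2$, two nodes have many common neighbors. This count, corrected for the two degrees, keeps correlation $\rho^2$ under the noise. A labeled GNN can use it as weak evidence that two links in the two copies are the same. If $\gamma>1/2$, the count is zero for almost every pair and the evidence disappears. So labels supply extra statistics that survive noise, and the density decides which ones are available.

We turn this observation into an exact theory.

1. We find the noise threshold of the labeling trick for every number of labels (Theorem 1). Above it, a GNN of polylogarithmic size identifies **all** node sets of a given size simultaneously. Below it, every low-degree GNN makes a constant fraction of errors, whatever its weights.
2. We show that every label strictly improves the threshold. This separates GAE, partial labeling and full labeling on typical graphs (Corollary 1).
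3. We describe the dependence on density (Theorem 2). The number of labels needed has order $\rho^{-2/(1-\gamma)}$ as $\rho\to0$, and the threshold has a dense set of jumps.

Two parts of this picture have precedents in graph matching. Without labels, Otter's constant is achievable by counting trees [12, 13]. A sufficiently large constant number of known matches handles any constant correlation [16]. Our contributions are the exact threshold for each number of labels and each density, its converse, and its structure.

## 2 Preliminaries

We fix $\gamma\in(0,1)$, $\rho\in(0,1]$, and integers $m\ge1$ and $0\le k\le m$. Limits are taken as $n\to\infty$, and *with high probability* means with probability $1-o(1)$. A quantity is **moderate** if it is at most $\exp((\log n)^{o(1)})$. Every power of $\log n$ is moderate. We write $J$ for the all-one matrix.

**Definition 1 (Noisy copy).** Let $A$ be the adjacency matrix of $G(n,p)$ with $p=n^{-\gamma}$. Independently for each node pair, $B$ keeps the entry of $A$ with probability $\rho$, and otherwise draws a new Bernoulli($p$) entry.

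A target set is given as a list $S=(s_1,\dots,s_m)$ of distinct nodes. Our models are permutation equivariant, so renumbering the nodes of $B$ would change nothing. We therefore use one numbering for both graphs.

**Definition 2 ($k$-label polynomial GNN).** A *pass* labels the targets in at most $k$ chosen positions of $S$. Its initial channels, which are vectors in $\mathbb R^n$, are the all-one vector and the indicator of each labeled target. They have degree $0$. New channels are made by the following operations.

| Operation | Degree |
|---|---|
| linear combination $af+bg$ | $\max(\deg f,\deg g)$ |
| entrywise product $f\odot g$ | $\deg f+\deg g$ |
| neighbor sum $Af$ | $\deg f+1$ |
| global sum $Jf$ | $\deg f$ |

A *$k$-label polynomial GNN* consists of finitely many passes. Its output $\Phi(S,A)\in\mathbb R^d$ lists the values of specified channels at the targets in specified positions. The operations and their real weights may depend on $n,\gamma,\rho$, but not on $A$ or $S$.

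The GNN is **low-degree** if all channels have degree $(\log n)^{o(1)}$, the dimension $d$ is moderate, and $\|\Phi(S,A)\|\le K$ with probability at least $1/2$ for some moderate $K$.

The last condition only fixes the scale of the output. The hidden width and the size of the weights are unrestricted. For links, $k=0,1,2$ correspond to GAE, partial labeling and full labeling.

## 3 The limitation of exact isomorphism

A *structural representation* [1, 6] gives two node sets the same value exactly when they are isomorphic. With high probability, color refinement separates all nodes of $A$ [9]. Then distinct node sets are never isomorphic, and combining node colors already gives a structural representation within $A$. To see a difference between the methods, we require the representation to survive noise.

**Definition 3 (Robust structural representation).** A *decoder* is a deterministic function $\psi:\mathbb R^d\times\mathbb R^d\to[0,1]$ with moderate Lipschitz constant. We call $\Phi$ **$\rho$-robust** if there is a decoder such that, with high probability, all target lists $S,S'$ satisfy

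$$\psi\big(\Phi(S,A),\Phi(S',B)\big)=\begin{cases}1&\text{if $S$ and $S'$ list the same set,}\\0&\text{otherwise.}\end{cases}$$

For $\rho=1$ this asks for a structural representation within $A$, with a margin. The decoder may use unlimited computation. Its Lipschitz bound only prevents it from reading extremely small digits.

Some restriction on the model is necessary. Exact refinement colors encode the whole graph, and with unlimited computation $A$ and $B$ can be matched for every constant $\rho>0$ [10].

## 4 The noise threshold of the labeling trick

### 4.1 Patterns

**Definition 4 (Pattern).** A *pattern* is a finite tree $T$ with at least one edge, in which some leaves are *pinned* to positions in $\{1,\dots,m\}$. The other vertices are *free*, and there is at least one of them. Pinned leaves with a common neighbor must have different positions. A *$k$-pattern* uses only the positions $1,\dots,k$.

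We write $e(T)$ for the number of edges and $v(T)$ for the number of free vertices. For a set $U$ of free vertices, let $e(U)$ count the edges all of whose free endpoints lie in $U$. The *density* of $T$ is

$$\operatorname{dens}(T)=\max_{U\ne\emptyset}\frac{e(U)}{|U|}.$$

We call $T$ **admissible** if $\operatorname{dens}(T)<1/\gamma$.

Patterns are considered up to isomorphisms that preserve the pins. Many leaves may be pinned to the same target, so a pattern can describe cycles through the targets. The common-neighbor pattern is one free vertex with two pins. It has density $2$, so it is admissible exactly when $\gamma<1/2$.

**Definition 5 (Threshold).** Let $\alpha_k(\gamma)$ be the radius of convergence of

$$\sum_{T\text{ an admissible }k\text{-pattern}}x^{e(T)}.$$

A tree without pins has density below $1$. Hence $\alpha_0(\gamma)$ is Otter's constant $\alpha\approx0.338$, the inverse growth rate of unlabeled trees [11].

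### 4.2 Main theorem

We call $\gamma$ **generic** if there is a $C$ such that $|\gamma-a/b|\ge b^{-C}$ for all integers $a$ and $b\ge2$. Almost every real number is generic, and so is every algebraic irrational.

**Theorem 1.**

**(a)** *Let $\gamma\in(0,1)$ and $\rho^2>\alpha_k(\gamma)$. There is a $\rho$-robust low-degree $k$-label GNN. It has degree $O(\log\log n)$ and uses $(\log n)^{O(1)}$ operations.*

**(b)** *Let $\gamma$ be generic and $\rho^2<\alpha_k(\gamma)$. There is a constant $C=C(k,m,\gamma,\rho)$ such that every low-degree $k$-label GNN, every decoder, and all disjoint $S,S'$ satisfy*

$$\Big(\mathbb E\,\psi\big(\Phi(S,A),\Phi(S,B)\big)\Big)^2\le C\;\mathbb E\,\psi\big(\Phi(S,A),\Phi(S',B)\big)+o(1).$$

*In particular, no such GNN is $\rho$-robust.*

All proofs are in the appendix. Part (b) says that accepting half of the true pairs forces the decoder to accept a constant fraction of unrelated pairs. The constant does not depend on the network.

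The idea is to attach to each pattern $T$ a centered count that message passing can compute. The counts of admissible patterns behave like independent Gaussians, each with correlation $\rho^{e(T)}$ between the two graphs. Conversely, with high probability every output of a low-degree GNN is a polynomial in these counts. The total evidence is therefore $\sum_T\rho^{2e(T)}$, and the threshold is where this series starts to diverge.

### 4.3 Discussion

**Links.** Theorem 2(a) below gives $\alpha_2(\gamma)<\alpha_1(\gamma)<\alpha$, which yields a strict hierarchy.

**Corollary 1.** *Let $m=2$, let $\gamma$ be generic, and consider low-degree GNNs.*

- *If $\alpha_1(\gamma)<\rho^2<\alpha$, labeling one end gives robust link representations, and GAE does not.*
- *If $\alpha_2(\gamma)<\rho^2<\alpha_1(\gamma)$, labeling both ends gives robust link representations, and no combination of single-label passes does.*

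For $\gamma\le1/(k+1)$ every $k$-pattern is admissible. Then $\alpha_k$ is the radius of convergence of the series for rooted patterns, which satisfies Pólya's equation $R(x)=x(1+x)^k\exp\sum_{j\ge1}R(x^j)/j$. Solving numerically gives the following values for $\gamma\le1/3$.

| Method | $k$ | $\alpha_k$ | Critical noise rate $1-\sqrt{\alpha_k}$ |
|---|---|---|---|
| GAE | 0 | 0.338 | 42% |
| partial labeling | 1 | 0.274 | 48% |
| full labeling | 2 | 0.233 | 52% |

**Other labeling tricks.** The construction in (a) gives the labeled targets distinct labels, as in the ordered labeling trick of [1], and runs over all orders of $S$. The lower bound also covers zero-one labels, which are sums of indicators. Appendix F extends it to shortest-path distance labels [3, 7] and to enclosing subgraphs.

**Seeded matching.** Take $m=k+1$ and fix $k$ known matches as the labeled nodes. In the proof of (a), one pass per graph embeds all other nodes, and inner products identify their partners. So $k$ seeds give exact matching in $n^2(\log n)^{O(1)}$ arithmetic operations whenever $\rho^2>\alpha_k(\gamma)$.

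**Scope.** Part (b) concerns polynomial updates, and we do not prove it for ReLU networks. It also leaves out non-generic $\gamma$ and the boundary $\rho^2=\alpha_k(\gamma)$.

## 5 Density: how much one label gains

**Theorem 2.** *For all $\gamma\in(0,1)$ and $k\ge1$, the following hold.*

**(a)** *$\alpha_k(\gamma)<\alpha_{k-1}(\gamma)$.*

**(b)** *$\frac18\,k^{-(1-\gamma)}\le\alpha_k(\gamma)\le(\lceil1/\gamma\rceil/k)^{1-\gamma}$.*

**(c)** *The function $\alpha_k$ is nondecreasing, is constant on $(0,\frac1{k+1}]$, and tends to $\alpha$ as $\gamma\to1$.*

**(d)** *At every rational $\gamma_0\in(\frac1{k+1},1)$ we have $\sup_{\gamma<\gamma_0}\alpha_k(\gamma)<\alpha_k(\gamma_0)$.*

By (b), the number of labels needed at small correlation $\rho$ has order $\rho^{-2/(1-\gamma)}$. By (c), a fixed number of labels gains most on dense graphs, and the gain vanishes as the degree exponent $1-\gamma$ tends to zero.

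Some of the jumps in (d) have familiar meanings. For links, common neighbors disappear at $\gamma=1/2$. Paths of length $\ell$ between the two ends disappear at $\gamma=1-1/\ell$. The theorem shows that some pattern disappears at every rational in the range, and that each such loss strictly reduces the tolerable noise.

## 6 Related work

Structural representations of node sets were formalized in [6]. Distance encoding [7] and the labeling trick [1] obtain them from labeled GNNs, and [8] extends the latter to ordered sets and partial labels. These results concern exact isomorphism. The robustness of GNN expressivity to edge perturbations has recently been studied in [19].

Our noise model is the correlated Erdős–Rényi model of graph matching. Mao, Wu, Xu and Yu [12, 13] reach Otter's constant with inner products of signed tree counts, and our decoder follows their idea. The same constant governs correlation detection in trees [14], and near-quadratic matching algorithms reach it at polylogarithmic degree [15]. Ding and Li [16] match graphs of polynomial degree at any constant correlation, starting from a large constant number of seeds. Huang, Jiao, Li and Li [17] use seed-attached subgraphs of size $O(\log\log n)$, indexed by words, to match geometric graphs. Our construction in Appendix C is also indexed by words. Low-degree hardness of unseeded detection is studied in [18]. To our knowledge, none of these works determines the threshold for a given positive number of labels.

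Several proof ideas are classical. The link between message passing and tree homomorphisms appears in [20], and non-backtracking tree expansions in [21]. Gaussian limits of centered subgraph counts are treated in [22]. The role of rooted densities and irrational exponents comes from the zero-one law of Shelah and Spencer [23]. The insertion argument in Appendix E follows the spirit of Kesten's pattern theorem [24].

## 7 Conclusions

On graphs without symmetry, the labeling trick increases the amount of noise that a representation can withstand. For low-degree GNNs on random graphs, this amount is determined by the growth rate of one explicit family of trees. It increases strictly with each label and depends discontinuously on the density. Extending the lower bound to non-polynomial updates is the main remaining question.

## References

[1] M. Zhang, P. Li, Y. Xia, K. Wang, L. Jin. Labeling trick: a theory of using graph neural networks for multi-node representation learning. NeurIPS 2021.

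[2] T. Kipf, M. Welling. Variational graph auto-encoders. 2016.

[3] M. Zhang, Y. Chen. Link prediction based on graph neural networks. NeurIPS 2018.

[4] J. You, J. Gomes-Selman, R. Ying, J. Leskovec. Identity-aware graph neural networks. AAAI 2021.

[5] Z. Zhu, Z. Zhang, L.-P. Xhonneux, J. Tang. Neural Bellman–Ford networks. NeurIPS 2021.

[6] B. Srinivasan, B. Ribeiro. On the equivalence between positional node embeddings and structural graph representations. ICLR 2020.

[7] P. Li, Y. Wang, H. Wang, J. Leskovec. Distance encoding. NeurIPS 2020.

[8] X. Wang, P. Li, M. Zhang. Improving graph neural networks on multi-node tasks with the labeling trick. JMLR 26, 2025.

[9] T. Czajka, G. Pandurangan. Improved random graph isomorphism. J. Discrete Algorithms, 2008.

[10] Y. Wu, J. Xu, S. H. Yu. Settling the sharp reconstruction thresholds of random graph matching. arXiv:2102.00082.

[11] R. Otter. The number of trees. Ann. of Math., 1948.

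[12] C. Mao, Y. Wu, J. Xu, S. H. Yu. Testing network correlation efficiently via counting trees. Ann. Statist., 2024.

[13] C. Mao, Y. Wu, J. Xu, S. H. Yu. Random graph matching at Otter's threshold via counting chandeliers. arXiv:2209.12313.

[14] L. Ganassali, L. Massoulié, G. Semerjian. Statistical limits of correlation detection in trees. Ann. Appl. Probab., 2024.

[15] J. Cheng, Z. Wang, L. Ying. Near-quadratic error-free graph matching above Otter's threshold via approximate local tree correlation testing. arXiv:2611.02281.

[16] J. Ding, Z. Li. A polynomial-time iterative algorithm for random graph matching with non-vanishing correlation. arXiv:2306.00266.

[17] D. Huang, A. Jiao, S. Li, Z. Li. Graph matching in random geometric graphs I: efficient algorithms. arXiv:2610.16675.

[18] J. Ding, H. Du, Z. Li. Low-degree hardness of detection for correlated Erdős–Rényi graphs. Ann. Statist., 2025.

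[19] Noisy isomorphism: robust expressivity of graph neural networks. arXiv:2612.10158.

[20] H. Dell, M. Grohe, G. Rattan. Lovász meets Weisfeiler and Leman. ICALP 2018.

[21] M. Bayati, M. Lelarge, A. Montanari. Universality in polytope phase transitions and message passing algorithms. Ann. Appl. Probab., 2015.

[22] S. Janson. Orthogonal decompositions and functional limit theorems for random graph statistics. Mem. Amer. Math. Soc., 1994.

[23] S. Shelah, J. Spencer. Zero-one laws for sparse random graphs. J. Amer. Math. Soc., 1988.

[24] H. Kesten. On the number of self-avoiding walks. J. Math. Phys., 1963.

[25] S. L. Hakimi. On the degrees of the vertices of a directed graph. J. Franklin Inst., 1965.

[26] A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. Math. Res. Lett., 2001.

---

## Appendix A: Patterns and message passing

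The definition of density applies to any graph with pinned vertices, provided every edge has a free endpoint. A *splitting* divides one unit of weight from each edge among its free endpoints. The *load* of a vertex is the total weight it receives. The following fact is standard (cf. [25]).

**Lemma 1.** *The density is at most $\delta$ if and only if some splitting has all loads at most $\delta$.*

*Proof.* The edges counted by $e(U)$ put all their weight on $U$, which proves one direction. Conversely, the inequalities $e(U)\le\delta|U|$ are Hall's conditions for sending one unit from each edge to free endpoints of capacity $\delta$. The max-flow min-cut theorem gives the splitting. ∎

Fix an integer $\ell$ with $1+1/\ell<1/\gamma$. A **bridge** is a path with $\ell$ new free interior vertices that joins free vertices of two patterns. Its $\ell+1$ edges can be split so that each interior vertex has load $1+1/\ell$ and the two ends receive nothing. So joining patterns by bridges leaves their loads unchanged.

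A *pinned forest* $F$ is a forest in which any vertices may be pinned. All maps $\varphi:V(F)\to[n]$ below send a vertex pinned to position $a$ to the node $s_a$. Free vertices may go anywhere, including to targets. Put

$$\hom(F)=\sum_\varphi\prod_{xy\in E(F)}A_{\varphi(x)\varphi(y)}.$$

We call $F$ **visible** if there is a set of at most $k$ positions such that at most one vertex of $F$ is pinned outside that set.

A map is *locally injective* if it is injective on every closed neighborhood. For a symmetric matrix $H$ and a pattern $T$, put

$$\operatorname{li}_H(T)=\sum_{\varphi\text{ locally injective}}\ \prod_{xy\in E(T)}H_{\varphi(x)\varphi(y)}.$$

**Lemma 2.** *The following hold, with coefficients independent of $A$ and $S$.*

1. *Each output of a $k$-label GNN of degree $N$ is a linear combination of counts $\hom(F)$, where $F$ is visible and has at most $N$ edges.*
2. *If $F$ is visible and has at most $N+1$ vertices, one pass of degree at most $N$ computes $\hom(F)$ in $O(N+1)$ operations.*
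3. *Let $T$ be a visible pattern and $H=aA+b(J-I)$. Then $\operatorname{li}_H(T)-a^{e(T)}\hom(T)$ is a linear combination of counts $\hom(F)$. Here each $F$ is visible, has fewer edges than $T$, and has no more vertices than $T$.*

*Proof.* (1) By induction, each channel is a linear combination of functions that count the homomorphisms of a rooted forest with the root sent to a given node. All pins of these forests are labeled positions. A product glues two roots, a neighbor sum attaches a new root by an edge, and a global sum adds an isolated root. Reading the channel at a target pins one more vertex.

(2) Root each component, using the exceptional pinned vertex as a root if there is one. Work from the leaves upward with neighbor sums and products, multiplying by an indicator at each labeled pin. Sum the other components globally, multiply, and read the result at the exceptional target (or at any target if there is none).

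(3) Since $H$ has zero diagonal, adjacent vertices automatically have distinct images. Impose the remaining conditions by expanding $\prod(1-\mathbf 1\{\varphi(y)=\varphi(z)\})$ over the pairs $y,z$ at distance two.

Identifying two neighbors of a vertex in a tree gives a tree again, once the parallel edges are merged. Hence each term of the expansion is a sum over maps of a quotient tree. Every term but the first has fewer edges than $T$. An edge of multiplicity $t$ carries the entrywise power $H^{\odot t}$, which has the form $a_tA+b_tJ-b_tI$.

Expand these matrices too. Choosing $J$ deletes an edge, and choosing $I$ contracts it. Terms that identify different pins vanish. None of these operations creates a second exceptional vertex. The only term that keeps all $e(T)$ edges is $a^{e(T)}\hom(T)$. ∎

## Appendix B: Admissible counts are nearly Gaussian

Let $W=(A-p(J-I))/\sqrt{p(1-p)}$. Let $\operatorname{aut}(T)$ be the number of pin-preserving automorphisms of $T$, and define

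$$X_T(S,A)=\frac{\operatorname{li}_W(T)}{\sqrt{\operatorname{aut}(T)\,n^{v(T)}}}.$$

Define $X_T(S',B)$ in the same way from $B$.

Two of these variables *agree* if their patterns are isomorphic after each pin is replaced by the node it names. The **Gaussian model** is the centered Gaussian family with the following covariances:

- $1$ for agreeing variables of the same graph;
- $\rho^{e(T)}$ for agreeing variables of different graphs;
- $0$ otherwise.

Put $\varepsilon=e^{-\sqrt{\log n}}$.

**Lemma 3.** *Let $N$ and $1/c$ be at most $(\log n)^{o(1)}$, and let $D$ be moderate. Fix $S,S'$, and consider the variables $X_T(S,A)$ and $X_T(S',B)$ with $e(T)\le N$ and $\gamma\operatorname{dens}(T)\le1-c$. For large $n$, each joint cumulant of order $r\le D$ differs from its value in the Gaussian model by at most $\varepsilon^r$.*

*Proof.* Let the patterns be $T_1,\dots,T_r$, with $V$ free vertices and $E$ edges in total. By multilinearity, the cumulant is a sum over locally injective maps $\varphi_1,\dots,\varphi_r$ of joint cumulants of $r$ monomials. The normalizing factor is at most $n^{-V/2}$.

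**Step 1: the size of one term.** A term vanishes if some node pair is used exactly once. It also vanishes if the trees split into two nonempty groups with no node pair in common. We consider only the remaining terms.

For $p\le1/2$ and $t\ge1$ we have $\mathbb E|W_{ij}|^t\le3^tp^{1-t/2}$. By Hölder's inequality, the same bound holds for mixed products of the entries of the two graphs at one pair. Suppose the maps use $E'$ distinct pairs. The formula for cumulants in terms of moments bounds the term by

$$r^{2r}\,3^{rN}\,p^{E'-E/2}.$$

Call the nodes of $S$ and $S'$ *special*. The *shape* of $(\varphi_1,\dots,\varphi_r)$ records which free vertices have equal images, and which go to each special node. There are at most $(r(N+1)+2m)^{r(N+1)}$ shapes. A shape with $V'$ distinct non-special images has at most $n^{V'}$ realizations. Its total contribution is therefore at most

$$r^{2r}\,3^{rN}\,n^{-\frac12\left[(V-2V')-\gamma(E-2E')\right]}.\tag{1}$$

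**Step 2: the exponent.** For an edge $f$, let $\mu(f)\ge2$ be the number of edges with the same image, and put $\eta(f)=1-2/\mu(f)$. For a free vertex $x$ with non-special image, let $\mu(x)$ be the number of vertices with that image, and put $\eta(x)=1-2/\mu(x)$. For a free vertex with special image, put $\eta(x)=1$. Then

$$\sum_x\eta(x)=V-2V',\qquad\sum_f\eta(f)=E-2E'.$$

If $x$ is a free endpoint of $f$, then $\eta(f)\le\eta(x)$. This is clear when the image of $x$ is special. Otherwise, each edge with the image of $f$ has an endpoint with the image of $x$. By local injectivity, each such endpoint serves only one of these edges, so $\mu(f)\le\mu(x)$. In particular, every $\eta(x)$ is either $0$ or at least $1/3$.

By Lemma 1, each tree has a splitting with loads at most $(1-c)/\gamma$. Distributing $\eta(f)$ according to this splitting gives $\gamma\sum_f\eta(f)\le(1-c)\sum_x\eta(x)$. So the power of $n$ in (1) is at most

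$$n^{-\frac c2\sum_x\eta(x)}.\tag{2}$$

**Step 3: trees on which $\eta$ vanishes.** Call $T_i$ *quiet* if $\eta=0$ on all its free vertices. Each such vertex $x$ then has a unique twin $x^*$ with the same image. Since every used pair is used at least twice, the edges at $x$ and at $x^*$ have the same images.

Let $y$ be a free neighbor of $x$. The matching edge at $x^*$ ends at $y$ or at $y^*$. It cannot end at $y$, since the map is locally injective at $y$. Hence $x^*y^*$ is an edge, and all the twins lie in a single tree $T_j$.

If $j=i$, twinning is an involution without fixed vertices of the tree of free vertices. Such an involution swaps the ends of an edge. This is impossible, because adjacent vertices have distinct images. So $j\ne i$, and $T_i$ shares node pairs only with its *partner* $T_j$.

If $T_j$ is also quiet, the two trees share pairs with no other tree, so $r=2$. Twinning is then an isomorphism that respects the nodes named by the pins. We call these shapes *perfect*.

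In any other shape, every quiet tree has a non-quiet partner. A tree is the partner of at most $N+1$ quiet trees, since it has at most $N+1$ vertices. So at least $r/(N+2)$ trees are not quiet, and $\sum_x\eta(x)\ge r/(3(N+2))$.

**Step 4: summation.** By (1) and (2), the shapes that are not perfect contribute at most

$$\Big((2DN)^{O(N)}\,n^{-c/(6(N+2))}\Big)^r\le\varepsilon^r/2.$$

Indeed, the first factor is moderate and the second is at most $\exp(-(\log n)^{1-o(1)})$.

Perfect shapes exist only for two agreeing variables, and then there are $\operatorname{aut}(T)$ of them. Each has $(1-O(N^2/n))\,n^{v(T)}$ realizations. In each realization, both monomials use the same $e(T)$ distinct pairs. Their covariance is $1$ within one graph and $\rho^{e(T)}$ across the two graphs. This gives the Gaussian value up to an error $O(N^2/n)$. ∎

## Appendix C: Proof of Theorem 1(a)

We assume $\rho^2>\alpha_k(\gamma)$ and construct a robust GNN.

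**Step 1: the patterns.** Let $q_N$ be the number of admissible $k$-patterns with $N$ edges. The sequence $q_N\rho^{2N}$ is unbounded, so we can fix $N_0$ with

$$q_{N_0}\,\rho^{2(N_0+\ell+1)}\ge2.$$

Choose a free root in each of these $q_{N_0}$ patterns.

Take a position $a\in\{1,\dots,m\}$ and a word $T_1,\dots,T_t$ of these patterns. Start with a free vertex that carries one pin, to position $a$. Join it by a bridge to the root of $T_1$, join that root by a bridge to the root of $T_2$, and so on. The result is a visible pattern with $N=1+t(N_0+\ell+1)$ edges. By Lemma 1 its density is at most $(1-c)/\gamma$, for a constant $c>0$ that does not depend on $t$.

Let $\mathcal T_a$ be the set of resulting isomorphism classes, and let $M_a=|\mathcal T_a|$. The word can be recovered from the pattern once the starting vertex and the last root are marked. Hence $M_a\ge q_{N_0}^t/(N+1)^2$, and $M_a\rho^{2N}\ge\rho^22^t/(N+1)^2$. Choose $t=O(\log\log n)$ such that

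$$M_a\rho^{2N}\ge(\log n)^{10}\quad\text{for all }a.\tag{3}$$

Let $\Phi(S,A)$ list $X_T$ for all $T\in\bigcup_a\mathcal T_a$ and all $m!$ orders of $S$. There are only $2^{O(N)}$ pinned forests with at most $N+1$ vertices. By Lemma 2(2) and (3), a $k$-label GNN of degree $N$ computes $\Phi$ with $2^{O(N)}=(\log n)^{O(1)}$ operations.

**Step 2: concentration.** Fix $a,S,S'$. Write $M=M_a$, $X_T=X_T(S,A)$ and $X'_T=X_T(S',B)$, and set

$$Z_a=\sum_{T\in\mathcal T_a}X_TX'_T,\qquad z_a=\sum_{T\in\mathcal T_a}\operatorname{Cov}(X_T,X'_T).$$

By Lemma 3, $z_a=M\rho^N+o(1)$ if the lists $S$ and $S'$ are equal. If $s_a$ does not occur in $S'$, then $z_a=o(1)$.

Let $r=2\lceil(\log n)^2\rceil$. Expand $\mathbb E(Z_a-z_a)^r$ as a sum over $r$ indices in $\mathcal T_a$. Each index supplies two slots, one for $X$ and one for $X'$. The moment–cumulant formula gives a sum over partitions of the $2r$ slots. Subtracting $z_a$ removes exactly the partitions in which the two slots of some index form a block.

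Fix a remaining partition and apply Lemma 3. A block of size two gives an $M\times M$ matrix whose absolute row and column sums are at most $2$. Any other block costs a factor $\varepsilon$ per slot. The blocks of size two link the indices into paths and cycles, and each cycle has at least two indices.

After summing over its indices, a cycle on $i$ indices contributes at most $2^iM$. A path on $i$ indices contributes at most $2^iM\varepsilon^2\le2^i$. There are at most $r/2$ cycles and at most $(2r)^{2r}$ partitions, so

$$\mathbb E(Z_a-z_a)^r\le(2r)^{2r}\,2^r\,M^{r/2}.$$

By Markov's inequality and (3), with probability at least $1-e^{-r}$,

$$|Z_a-z_a|\le8e\,r^2\sqrt M=o(M\rho^N).$$

The moment–cumulant formula also gives $\mathbb EX_T^r\le(2r)^r$. So $|X_T|\le(\log n)^3$ with probability at least $1-e^{-r}$, and likewise for $X'_T$. By a union bound, all these estimates hold simultaneously for all $a,T,S,S'$ with probability $1-n^{-\omega(1)}$.

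**Step 3: the decoder.** The decoder clips all coordinates to $[-(\log n)^3,(\log n)^3]$ and computes

$$u=\max_{\text{orders of }S'}\ \min_a\frac{Z_a}{M_a\rho^N}.$$

It outputs $3u-1$, clipped to $[0,1]$. Its Lipschitz constant is polylogarithmic.

If the two sets are equal, some order gives $u\ge1-o(1)$. If they differ, some $s_a$ does not occur in $S'$, so $u\le o(1)$. The output is $1$ in the first case and $0$ in the second. ∎

## Appendix D: Proof of Theorem 1(b)

We first turn cumulant bounds into a comparison of distributions.

**Lemma 4.** *Let $M$ be moderate, and let $G\in\mathbb R^M$ be a centered Gaussian vector with unit variances. Suppose that for every moderate $D$ and all large $n$, the cumulants of $Y\in\mathbb R^M$ of each order $r\le D$ are within $\varepsilon^r$ of those of $G$. Then $\mathbb Ef(Y)-\mathbb Ef(G)=o(1)$, uniformly over functions $f:\mathbb R^M\to[0,1]$ with a given moderate Lipschitz bound.*

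*Proof.* Convolve $f$ in each coordinate with the probability density proportional to $(\sin(Lx/4)/x)^4$, and call the result $g$. This density has first absolute moment $O(1/L)$. So $\|f-g\|_\infty=o(1)$ for a suitable moderate $L\to\infty$. Its Fourier transform is supported in $[-L,L]$. By Bernstein's inequality for band-limited functions, every partial derivative of $g$ of order $s$ is bounded by $L^s$.

Let $D$ be the least even integer above $100L^2M^2$. For every polynomial $P$ of degree at most $D$,

$$\mathbb EP(Y)=\mathbb EP(G)+\sum_{s=1}^D\frac1{s!}\sum_{a_1,\dots,a_s}\nu_{a_1\dots a_s}\,\mathbb E\,\partial_{a_1}\cdots\partial_{a_s}P(G).\tag{4}$$

Here $\nu_{a_1\dots a_s}$ is the sum, over partitions of $\{1,\dots,s\}$, of the products of the cumulant differences of the blocks. To obtain (4), write the formal moment generating function of $Y$ as that of $G$ times the exponential of the difference of the cumulant series. There are at most $s!$ partitions, so $|\nu_{a_1\dots a_s}|\le s!\,\varepsilon^s$.

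Applying (4) to $x_a^D$ gives $\mathbb EY_a^D\le2D^{D/2}$.

Now let $P$ be the Taylor polynomial of $g$ at $0$ of degree $D-1$. Then $|P(x)-g(x)|\le(L\|x\|_1)^D/D!$. Under both $Y$ and $G$, this has expectation at most $2(eLM/\sqrt D)^D=o(1)$.

For a partial derivative of order $s\le D$, Taylor's theorem gives

$$|\partial^sP(x)|\le L^s+\frac{L^D\|x\|_1^{D-s}}{(D-s)!}\le L^s+(2L)^s\,2^{-D}e^{2L\|x\|_1}.$$

Since $\mathbb Ee^{2L\|G\|_1}\le2e^{2L^2M^2}\le2^D$, we get $\mathbb E|\partial^sP(G)|\le2(2L)^s$. By (4),

$$|\mathbb EP(Y)-\mathbb EP(G)|\le2\sum_{s\ge1}(2LM\varepsilon)^s=o(1).\qquad∎$$

Now assume that $\gamma$ is generic and $\rho^2<\alpha_k(\gamma)$. Let $N\ge2$ bound the degree of the GNN, with $N\le(\log n)^{o(1)}$. The density of a pattern with at most $N$ edges is a ratio of positive integers that are at most $N+1$. Since $\gamma$ is generic, there is a $c\ge N^{-O(1)}$ such that every such pattern satisfies

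$$\gamma\operatorname{dens}(T)\le1-c\qquad\text{or}\qquad\gamma\operatorname{dens}(T)\ge1+c.$$

Let $\mathcal F$ be the set of visible admissible patterns with at most $N$ edges, and let $X=(X_T(S,A))_{T\in\mathcal F}$. The size $M=|\mathcal F|=2^{O(N)}$ is moderate.

**Step 1: inadmissible patterns do not occur.** Let $\mathcal E$ be the event that both of the following hold:

- no two targets are adjacent;
- for every nonempty set $U$ of at most $N+1$ non-target nodes, fewer than $(1+c)|U|/\gamma$ edges lie inside $U$ or between $U$ and the targets.

A union bound gives

$$\Pr(\mathcal E\text{ fails})\le m^2p+\sum_{u=1}^{N+1}n^u\,2^{(u+m)^2}\,n^{-(1+c)u}=o(1).$$

Suppose $\mathcal E$ holds, and let $\varphi$ be a locally injective homomorphism into $A$ from a pattern $T$ with at most $N$ edges. Regard the targets in its image as pinned. The image has density below $(1+c)/\gamma$, so by Lemma 1 it has a splitting with all loads below this value.

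Pull the splitting back to $T$. By local injectivity, the load of each vertex is at most that of its image. Vertices sent to targets receive nothing. Hence $\gamma\operatorname{dens}(T)<1+c$, and $T$ is admissible. So on $\mathcal E$ we have $\operatorname{li}_A(T)=0$ for every inadmissible $T$ with at most $N$ edges.

**Step 2: the output is a polynomial in $X$.** We claim that on $\mathcal E$, for each visible forest $F$ with $e\le N$ edges, $\hom(F)$ equals a fixed polynomial in $X$ of degree at most $e$. We use induction on $e$.

Cut $F$ at its pinned vertices, giving each incident edge its own copy of the pin. Then $\hom(F)$ is the product over the pieces. An isolated vertex contributes a constant, and an edge between two pins contributes $0$. Repeated equal pins at one free vertex can be removed, since $A_{ij}^2=A_{ij}$. The remaining pieces are patterns. They are visible because $F$ has no cycles, so a piece contains at most one copy of the exceptional vertex.

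It therefore suffices to treat a visible pattern $T$. If $T$ is admissible, apply Lemma 2(3) with $H=W$. It expresses $\hom(T)$ through $X_T$ and visible forests with fewer edges. If $T$ is inadmissible, apply it with $H=A$ and use $\operatorname{li}_A(T)=0$. This proves the claim.

By Lemma 2(1), with high probability $\Phi(S,A)=P(X)$, where $P=(P_1,\dots,P_d)$ is a deterministic polynomial map of degree at most $N$. The same map serves for $(S,B)$ and $(S',B)$.

**Step 3: the polynomial is well conditioned.** Let $\|\cdot\|_2$ denote the $L^2$ norm under the standard Gaussian measure on $\mathbb R^M$. Put $R=M\log n$. By Chebyshev's inequality, both $X$ and a standard Gaussian vector $G$ lie in $[-R,R]^M$ with high probability.

Let $Q$ be a polynomial of degree at most $N$ with $\|Q\|_2=1$. Its orthonormal Hermite expansion has at most $(M+1)^N$ terms, with coefficients at most $1$ in absolute value. So $Q$ has moderate Lipschitz constant on $[-R,R]^M$.

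The Carbery–Wright inequality [26] states that $\Pr(|Q(G)|\le\tau)\le C_0N\tau^{1/N}$ for all $\tau>0$, where $C_0$ is an absolute constant. Take $\tau=(10C_0N)^{-N}$, so that $1/\tau$ is moderate. Apply Lemmas 3 and 4 to a ramp function of $|Q|$, with the input clipped to the cube. This shows that $|Q(X)|\ge\tau/2$ with probability at least $0.9-o(1)$.

Take $Q=P_i/\|P_i\|_2$ for any nonzero $P_i$. We also have $|P_i(X)|\le K$ with probability at least $1/2-o(1)$. The two events intersect, so $\|P_i\|_2\le2K/\tau$. Hence $P$, composed with clipping to the cube, has moderate Lipschitz constant.

It follows that there is a function $f:\mathbb R^{2M}\to[0,1]$ with moderate Lipschitz constant such that, with high probability, the decoder outputs $f(X,X')$. Here $X'$ is the vector of counts for the target list in $B$.

**Step 4: comparison in the Gaussian model.** Let $\mathbb Q_1$ be the Gaussian model of $(X,X')$ for equal lists, and $\mathbb Q_0$ the model for disjoint lists. By Lemmas 3 and 4, the two expectations in the theorem are $\mathbb E_{\mathbb Q_1}f+o(1)$ and $\mathbb E_{\mathbb Q_0}f+o(1)$.

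In both models, the pairs $(X_T,X'_T)$ are independent over $T$. A pattern without pins has the same law in both. A pattern with a pin has correlation $\rho^{e(T)}$ under $\mathbb Q_1$ and correlation $0$ under $\mathbb Q_0$.

The likelihood ratio of a standard Gaussian pair with correlation $\sigma$ against an independent pair has second moment $1/(1-\sigma^2)$. By Cauchy–Schwarz and $f^2\le f$,

$$(\mathbb E_{\mathbb Q_1}f)^2\le C\,\mathbb E_{\mathbb Q_0}f,\qquad C=\prod_{T\text{ visible and admissible}}\big(1-\rho^{2e(T)}\big)^{-1}.$$

It remains to check that $C$ is finite. Delete the exceptional pin of a visible admissible pattern, if it has one. After renaming positions, what remains is an admissible $k$-pattern or a single vertex. With $q_j$ as in Appendix C, this gives

$$\sum_T\rho^{2e(T)}\le m+\binom mk\sum_{j\ge1}\big(1+m(j+1)\big)\,q_j\,\rho^{2j}.$$

The right side is finite because $\rho^2<\alpha_k(\gamma)$. ∎

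## Appendix E: Proof of Theorem 2

We use one insertion lemma and one construction. To *insert* a fixed rooted pattern $H$ at a free vertex of $T$ means to join that vertex by a bridge to the root of a new copy of $H$.

**Lemma 5.** *Let $k\ge0$, and let $\mathcal B$ be a family of patterns. Suppose that inserting $H$ at any set of free vertices of an admissible $k$-pattern $T$ gives a member of $\mathcal B$. Suppose also that the result determines $T$, with this set marked, up to isomorphism. Then $\sum_{T\in\mathcal B}x^{e(T)}$ has radius of convergence strictly below $\alpha_k(\gamma)$.*

*Proof.* Let $\omega(T)$ be the number of automorphism orbits of free vertices of $T$. Let $h$ be the number of edges added by one insertion. Choose any collection of orbits, and insert at one vertex of each. Different choices give non-isomorphic results, so

$$\sum_{T\in\mathcal B}x^{e(T)}\ge\sum_{T\text{ an admissible }k\text{-pattern}}x^{e(T)}(1+x^h)^{\omega(T)}.\tag{5}$$

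We next show that few patterns have few orbits. Root the tree of free vertices at a center. There are at most two centers, so the rooted tree has $j\le2\omega(T)$ orbits. A pattern with $N$ edges is determined by three pieces of data:

- the rooted tree formed by these orbits, with at most $4^j$ choices;
- the set of pins at each orbit, with at most $2^{kj}$ choices;
- the number of children per parent in each orbit. These are positive integers with sum at most $N+1$ (counting $1$ for the root), so there are at most $\binom{N+1}j$ choices.

Hence there is a $b>0$ such that, for large $N$, at most $2^N$ patterns with $N$ edges have $\omega(T)\le bN$.

Since $\alpha_k(\gamma)\le\alpha<1/2$, removing these patterns does not change the radius $\alpha_k(\gamma)$. So the right side of (5) diverges whenever $x(1+x^h)^b>\alpha_k(\gamma)$. This holds for some $x<\alpha_k(\gamma)$. ∎

**Caterpillars.** Let $0<\theta<k$. Take a path $x_1,\dots,x_v$ of free vertices, and give $x_i$ exactly $\lfloor i\theta\rfloor-\lfloor(i-1)\theta\rfloor$ pins. This number is at most $\lceil\theta\rceil\le k$. Let the edge $x_ix_{i+1}$ give the fractional part of $i\theta$ to $x_i$, and the rest to $x_{i+1}$. Every load is then at most $1+\theta$, with equality at interior vertices.

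Suppose that $v\theta$ is an integer. Add one more pin at $x_1$, which is possible because $\lfloor\theta\rfloor+1\le k$. Now every load equals $1+\theta$. Call this pattern $H_\theta$.

**Proof of (a).** Apply Lemma 5 with $k-1$ labels. Let $H$ be one free vertex with a pin to position $k$, and let $\mathcal B$ be the admissible $k$-patterns. Insertion preserves admissibility by Lemma 1. The inserted copies are recognized by their pins, and following each bridge for its known length recovers the marked vertex.

**Proof of (b).** An admissible pattern with $N$ edges has more than $\gamma N$ free vertices. So it has fewer than $(1-\gamma)N+1$ pins. Choosing the tree, the pinned vertices and their positions gives at most $8^{N+1}k^{(1-\gamma)N+1}$ patterns. This proves the lower bound.

For the upper bound, put $q=\lceil1/\gamma\rceil$. We may assume $k\ge q$, since otherwise the bound exceeds $1$. For $0<\theta<1/\gamma-1$, the caterpillars above are admissible and have $v-1+\lfloor v\theta\rfloor$ edges. Since $\binom kj\ge(k/q)^j$ for $j\le q$, their pins can be assigned in at least $\frac12(k/q)^{\lfloor v\theta\rfloor}$ non-isomorphic ways. Letting $v\to\infty$ gives $\alpha_k(\gamma)\le(q/k)^{\theta/(1+\theta)}$. Now let $\theta$ increase to $1/\gamma-1$.

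**Proof of (c).** The admissible family shrinks as $\gamma$ grows, so $\alpha_k$ is nondecreasing. Every $k$-pattern satisfies $e(U)\le(k+1)|U|-1$, so all of them are admissible when $\gamma\le1/(k+1)$.

An admissible pattern with $N$ edges is specified by a tree on at most $N+1$ free vertices, together with fewer than $(1-\gamma)N+1$ of its at most $k(N+1)$ possible pins. There are $\alpha^{-N+o(N)}$ such trees. The exponential growth rate of the number of pin choices tends to $1$ as $\gamma\to1$. Together with $\alpha_k(\gamma)\le\alpha$, this gives the limit.

**Proof of (d).** Put $\theta=1/\gamma_0-1$, a rational number in $(0,k)$. Apply Lemma 5 at $\gamma_0$ with $H=H_\theta$, and let $\mathcal B$ be the $k$-patterns of density at most $1/\gamma_0$.

After the insertions, there is a splitting with load exactly $1/\gamma_0$ on the copies of $H_\theta$, and strictly smaller load everywhere else. So the result lies in $\mathcal B$.

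Any set $U$ with $e(U)=|U|/\gamma_0$ consists of vertices of full load. The free vertices of each copy of $H_\theta$ form such a set. The union of all these sets therefore identifies the inserted copies, and hence their bridges and the marked vertices.

By Lemma 5, the radius of convergence for $\mathcal B$ is some $\beta<\alpha_k(\gamma_0)$. For every $\gamma<\gamma_0$, all members of $\mathcal B$ are admissible, so $\alpha_k(\gamma)\le\beta$. ∎

## Appendix F: Distance labels and enclosing subgraphs

We show that Theorem 1(b) still holds if each pass also receives shortest-path distances to its labeled nodes. The other labeled nodes may be masked, as in SEAL.

Explore the graph breadth first from one labeled node. As long as $i(1-\gamma)<1$, Chernoff bounds show that layer $i$ has $\Theta(n^{i(1-\gamma)})$ nodes with high probability. Given the layers up to $i$, each unexplored node has a binomial number of neighbors in layer $i$, with mean $\Theta(n^{(i+1)(1-\gamma)-1})$. The exponent is nonzero because $\gamma$ is irrational.

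If the exponent is negative, then with high probability all these numbers are at most a constant $C$. The indicator of a positive value on $\{0,\dots,C\}$ is a polynomial. So a neighbor sum followed by a polynomial update computes the next layer. If the exponent is positive, then with high probability all unexplored nodes lie in the next layer, which is the complement of the earlier ones.

There are boundedly many layers. Hence, for a fixed target list, a pass of constant degree computes all distance indicators with high probability. Every fixed function of the distances is a polynomial in these indicators, and so is membership in an enclosing subgraph. Substituting them into a low-degree GNN multiplies its degree by a constant, so Theorem 1(b) applies. ∎
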